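# Metrical Task Systems on Time-Varying Metrics: A Tight Θ(log² n) Ratio against the Drift-Charged Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metrical task systems in which the distances among the $n$ states change at every step and are revealed online. No algorithm has a finite competitive ratio here, because the offline optimum can move just before distances grow. We therefore also charge the offline path its *drift*: at each step, the largest increase of a distance from its current state. Decreases are not charged, and neither are increases between other states.

Our main result is a randomized algorithm, SLED, that is $O(\log^2 n)$-competitive against this benchmark for an oblivious adversary. It needs no additive constant and no restriction on the metrics. The ratio is optimal even for static metrics. If an increase is charged to only one of its two endpoints, every algorithm has ratio $\Omega(n^2)$.

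Against the ordinary optimum, we obtain $O(\log^2 n)$ ratios when distances never increase, and when the states of an unknown static metric are revealed online. We also obtain a diameter-independent ratio for spatiotemporal allocation with a deadline and time-varying distances, assuming a splittable allocation, equal throughputs, free pausing, and a known bound on total drift.

## 1 Introduction

This paper studies metrical task systems with time-varying distances (MTS-T). An online player occupies one of $n$ states. At each step it sees a new service cost function and a new metric, moves in that metric, and pays for service where it lands.

The problem comes from the work of Lechowicz et al. [16] on spatiotemporal online allocation with deadlines (SOAD). They schedule a job across data centers and observe that the cost of migration fluctuates, as does the cost of computing. For their time-varying model, SOAD-T, they rebuild a tree embedding at every step and pay for each move out of the work done on arrival. The resulting ratio is at least linear in the diameter of the metric, even when pausing is free.

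On a static metric, the classical theory gives much more. The optimal randomized ratio for metrical task systems (MTS) is $\Theta(\log^2 n)$, whatever the diameter [7, 9]. This suggests a first question:

> *Does the $O(\log^2 n)$ guarantee survive when **the metric itself changes**, and what must be paid for the changes?*

Something must be paid, since an offline player can move for free just before all distances expand. But a useful bound should ignore changes that cannot hurt, such as a link becoming cheaper or a disturbance far from the offline player. If such a bound exists, one can also return to the original application and ask:

> *Under a **deadline constraint**, can the competitive ratio depend on how much distances grow, rather than on how large they are?*

### 1.1 Related work

MTS is due to Borodin, Linial, and Saks [5]. Bubeck, Cohen, Lee, and Lee [7] proved the $O(\log^2 n)$ bound using the tree embedding of [14]. Coester and Lee [12] made it 1-competitive for service costs. Bubeck, Coester, and Rabani [9] proved the matching lower bound. All of these results assume a fixed metric.

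Moving states appear in layered graph traversal and in mixing predictors, where the ratio is $\Theta(n^2)$ for width $n$ [1, 8, 9]. The closest polylogarithmic result is that of Bai, Coester, and Cosson [2]. They obtain $O(\log^2 n)$ for unweighted layered graphs, where every forward step costs the same and there are no service costs. They also note an application to experts moving at equal speeds. Their result and ours are incomparable. Bounded-speed motion has been studied for page migration [4], and time-varying movement coefficients have been studied under regret [19].

Online embeddings reveal the points of a static metric one at a time. Their distortion must depend on the aspect ratio [3], but Coester and Huang [11] obtain distortion $O(\log^2 n)$ by letting embedded distances shrink. Such a distortion is paid on top of the ratio of a tree algorithm. Dynamic tree embeddings [15] control update time rather than the movement of an online player. Deadlines with switching costs were studied in [16, 17], building on online search [18].

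### 1.2 Contributions

We answer the first question in Section 3. SLED (**S**table **L**abels with **E**ntropic **D**escent) is $O(\log^2 n)$-competitive against an offline path that also pays its drift (Theorem 3.4). To our knowledge, this is the first polylogarithmic guarantee for MTS with arbitrary service costs and arbitrarily changing metrics.

Theorem 3.5 shows that the ratio is optimal, that a drift charge is necessary, and that charging only one endpoint of each increase leaves the ratio at $\Omega(n^2)$. Corollary 3.6 gives guarantees against the ordinary optimum for metrics of bounded growth and for metrics revealed online.

The main new tool is a single random tree that hosts *every* metric on the state set. A change of metric changes only the nodes, or *labels*, assigned to the states. Three properties make this useful:

- The labels along any path travel $O(\log n)$ times its movement plus drift, in expectation.
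- The nodes carry fixed priors, and the priors of the children in use at any node sum to at most one.
- With high probability, the priors along a label multiply to $n^{-O(1)}$.

The labels build on random-order partitions [10, 14], least-element lists [13], and min-wise hashing [6]. On the tree we use the conditional-entropy update of Coester and Lee [12]. We follow their learning rates and potential arguments, and extend the analysis to nodes that enter and leave use.

Section 4 answers the second question for splittable allocations with equal throughputs, free pausing, and a known drift budget. Our ratio is independent of the diameter. Its dependence on the price range and the drift is optimal for two locations and a deadline of twice the job length.

## 2 Problem Formulation, Motivating Applications, and Challenges

### 2.1 Metrical task systems with time-varying distances (MTS-T)

**Problem statement.** We are given a set $X$ of $n\ge2$ states, a start state $s$, and an initial metric $d_0$. Throughout, distinct states may be at distance zero. At each step $t=1,\dots,T$, a metric $d_t$ and a service cost $f_t:X\to[0,\infty]$ are revealed, with $f_t$ finite somewhere. The player then chooses $x_t\in X$. The input is fixed in advance, so the adversary is oblivious.

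The *drift at $u$* at step $t$ is
$$\delta_t(u)=\max_{z\in X}\big(d_t(u,z)-d_{t-1}(u,z)\big)\ \ge 0 .$$
A path $o=(o_0,\dots,o_T)$ with $o_0=s$ has service cost, movement cost, and drift
$$S(o)=\sum_t f_t(o_t),\qquad M(o)=\sum_t d_t(o_{t-1},o_t),\qquad V(o)=\sum_t\delta_t(o_{t-1}).$$

**Competitive analysis.** The player pays $S(x)+M(x)$. The ordinary and *drift-charged* optima are
$$\mathrm{OPT}=\min_o\,[S(o)+M(o)],\qquad \mathrm{OPT}^+=\min_o\,[S(o)+M(o)+V(o)].$$
An algorithm is $r$-competitive against a benchmark if its expected cost is at most $r$ times that benchmark on every input. The two benchmarks agree when distances never increase. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 Motivating applications

**Carbon-aware migration.** States are data centers, and $d_t$ is the current carbon cost of moving a job [16]. The drift at a site is the largest increase in the cost of leaving it.

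**Growing networks.** Adding or upgrading links only shortens distances, so there is no drift. The same holds when a new site opens, if we view it as arriving from far away.

### 2.3 Challenges

A static algorithm keeps its history in a distribution on a fixed tree, and rebuilding the tree loses that history. One could instead keep the tree's random bits and let the states move within it. However, the known tree algorithms set their parameters from subtree sizes. These sizes can oscillate because of changes among other states, for which the offline path is never charged. We therefore need parameters attached to the nodes themselves, and labels that depend only on the distances from the labeled state.

## 3 SLED: A Competitive Online Algorithm

### 3.1 Algorithm description

SLED draws one random *seed* at the start, consisting of heights and two offsets.

The *heights* $h_z$, $z\in X$, are independent $\mathrm{Exp}(1)$ variables conditioned on $\max_z h_z\le\ln(2n)$. This event has probability at least $1/2$. Put $\nu(z)=e^{2h_z}$ and $\nu(A)=\sum_{z\in A}\nu(z)$. Then $\nu(z)\ge1$ and $\nu(X)\le4n^3$.

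The offsets $\xi,\omega$ are independent and uniform on $[0,1)$. They define grids of radii and capacities,
$$\mathcal R=\{8^{k+\xi}:k\in\mathbb Z\},\qquad \mathcal M=\{e^{k+\omega}:k\in\mathbb Z\}.$$
For nonempty $A\subseteq X$, let $\mathrm{top}(A)$ be its highest state. Let $\mathrm{cap}(A)$ be the least $m\in\mathcal M$ with $m\ge\nu(A)$.

**Definition 3.1 (The tree $\mathcal T$).** Set $z_0=s$ and $m_0=\nu(X)$. A node is a sequence of $k\le n-1$ triples $(\rho_i,z_i,m_i)\in\mathcal R\times X\times\mathcal M$ with strictly decreasing radii, $\nu(z_i)\le\min\{m_{i-1},m_i\}$, and $m_i\le e\,\nu(X)$. Its *center* is $z_k$ and its *capacity* is $m_k$. The root $\varnothing$ is the empty sequence, and the parent of a node is obtained by deleting its last triple.

A non-root node $c$ has edge length, prior, and learning rate
$$w_c=16\rho_k,\qquad \pi_c=\frac{\nu(z_k)^2}{4\,m_{k-1}m_k},\qquad \eta_c=\ln\frac1{\pi_c}.$$
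The *code length* of a node $a$ is the sum of the learning rates from the root to $a$. Its *speed* $\sigma_a$ is $1$ if the code length is at most $100\ln n$, and $1/n$ otherwise.

Edge lengths fall by a factor of at least 8 per level, and $1\le\eta_c\le\bar\eta:=\ln(64e^2n^6)$. We write $d_{\mathcal T}$ for tree distance.

**Definition 3.2 (Labels).** Let $d$ be a metric with closed balls $B(u,r)$. The label $\varphi_d(u)$ is built starting from $z_0=s$. While $d(u,z_{i-1})>0$, append the triple
$$\rho_i=\max\{\rho\in\mathcal R:2\rho<d(u,z_{i-1})\},\quad z_i=\mathrm{top}(B(u,\rho_i)),\quad m_i=\mathrm{cap}(B(u,3\rho_i)).$$

By construction,
$$2\rho_i<d(u,z_{i-1})\le16\rho_i,\qquad d(u,z_i)\le\rho_i. \tag{1}$$
So the radii and the distances $d(u,z_i)$ strictly decrease. In particular the centers are distinct, and $\varphi_d(u)$ is a node of $\mathcal T$. By (1), if $a$ is a prefix of $\varphi_d(u)$ with center $z$, then
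$$d(u,z)\le d_{\mathcal T}(a,\varphi_d(u)). \tag{2}$$

Each non-root node $c$ stores a *level* $y_c\ge0$, initially zero. If $c$ has parent $a$, define
$$q_c(y)=\frac{\pi_c}{\eta_c}\Big(e^{\sigma_a\eta_c y/w_c}-1\Big),\qquad G_c(y)=\int_0^y q_c,\qquad \Gamma_a=\sum_{c\text{ child of }a}G_c(y_c).$$
We abbreviate $q_c=q_c(y_c)$ and $G_c=G_c(y_c)$. The algorithm keeps $\sum_c q_c\le1$ over the children of every node. The levels therefore define a distribution on nodes: start at the root, step to child $c$ with probability $q_c$, and stop with the remaining probability.

**Definition 3.3 (A round).** A round takes a metric $d$ and a loss $\ell:X\to[0,\infty]$ that is finite somewhere. A node is *awake* if it is a prefix of $\varphi_d(u)$ for some $u$ with $\ell(u)<\infty$. We write $\Delta$ for the change of a quantity over the round.

1. Set the level of every node that is not awake to zero.
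2. Process the awake nodes $a$ from the bottom up. Let $\ell_a^\circ=\min\{\ell(u):\varphi_d(u)=a\}$, which is $\infty$ if there is no such $u$. Let $\mu_a$ be the largest real $\mu\in[0,\ell_a^\circ]$ with
$$\sum_{c\text{ awake child of }a}q_c\big((y_c-\hat\ell_c+\mu)_+\big)\le1 .$$
Set $y_c\leftarrow(y_c-\hat\ell_c+\mu_a)_+$ for each awake child, and put $\hat\ell_a=\mu_a-\Delta\Gamma_a$.
3. Move the current node, initially the root, by an optimal transport plan for $d_{\mathcal T}$ between the old and new distributions. Return a state of least loss among those labeled by the new node.

Appendix A.4 shows that this is well defined. At most $n^2$ nodes are awake, and each requires solving one monotone equation in one variable.

> **Algorithm 1: SLED with parameter $\alpha>0$.** Draw the seed. At each step $t$:
> 1. *Drift round.* Run a round with metric $d_{t-1}$ and loss $\delta_t$. Call the returned state $v_t$; the player does not move to it.
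> 2. *Service round.* Run a round with metric $d_t$ and loss $\alpha f_t$. Move to the returned state $x_t$.

### 3.2 Main results

**Theorem 3.4.** *There is an absolute constant $C$ such that, for every $\varepsilon>0$, SLED with $\alpha=C\ln n/\varepsilon$ satisfies, on every input and for every path $o$,*
$$\mathbb E\,S(x)\le S(o)+\varepsilon\,\big(M(o)+V(o)\big),$$
$$\mathbb E\,M(x)\le O(\log^2 n)\,\big(S(o)/\varepsilon+M(o)+V(o)\big).$$
*In particular, with $\varepsilon=1$, SLED is $O(\log^2 n)$-competitive against $\mathrm{OPT}^+$.*

The drift $\delta_t$ is the least toll that charges each increase to *both* endpoints, in the sense that $d_t(u,v)-d_{t-1}(u,v)\le\min\{\delta_t(u),\delta_t(v)\}$. The next theorem explains this choice of benchmark.

**Theorem 3.5.** *The following hold for every randomized online algorithm.*

*(a) Its ratio against $\mathrm{OPT}^+$ is $\Omega(\log^2 n)$.*

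*(b) On some input with $\mathrm{OPT}=0$ and $\mathrm{OPT}^+\le1$, its expected cost is at least $\sum_{k=2}^n1/k$.*

*(c) Suppose the benchmark instead pays tolls $\delta'_t\ge0$, supplied with the input, that need only satisfy $d_t(u,v)-d_{t-1}(u,v)\le\max\{\delta'_t(u),\delta'_t(v)\}$. Then its ratio is $\Omega(n^2)$.*

Two consequences need no change of benchmark.

**Corollary 3.6.** *(a) If $d_t\le K d_r$ for all $r\le t$, there is an $O(K\log^2 n)$-competitive algorithm against $\mathrm{OPT}$. This covers non-increasing distances, with $K=1$.*

*(b) Suppose the states of a static, unknown metric are revealed over time, each with its distances to earlier states. Suppose a state is usable, online or offline, only once revealed. Then there is an $O(\log^2 n)$-competitive algorithm against $\mathrm{OPT}$, where the final number $n\ge2$ of states is not known in advance.*

### 3.3 Proof overviews

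Full proofs are in Appendix A. Theorem 3.4 rests on three lemmas. The first says that the fixed priors can take the place of subtree sizes, whatever the current metric.

**Lemma 3.7.** *For every seed, metric $d$, and node $a$, the children of $a$ that are prefixes of labels $\varphi_d(u)$ have total prior at most 1.*

The second bounds how far labels travel. To account for slow nodes, define
$$\hat d(b,b')=\frac{d_{\mathcal T}(b,b')}{\min\{\sigma_b,\sigma_{b'}\}}.$$

**Lemma 3.8.** *Fix an input and a path $o$. Let $b_t=\varphi_{d_t}(o_t)$ for $0\le t\le T$, and let $b_{T+1}=\varnothing$. Then $Z(o)=\sum_{t=1}^{T+1}\hat d(b_{t-1},b_t)$ satisfies*
$$\mathbb E\,Z(o)\le O(\log n)\,\big(M(o)+V(o)\big).$$

A label changes at scale $r$ roughly when the ball of radius $r$ around the path changes by a constant fraction. We pay for such changes with the potential $\int\ln|B(o_t,r)|\,dr$. Decreasing distances only raises this potential. Each unit of movement or drift lowers it by at most $\ln n$. This is why decreases need not be charged.

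The third lemma analyzes the rounds.

**Lemma 3.9.** *Fix the seed and run rounds $(d^j,\ell^j)$, $j=1,\dots,N$. Let $\Lambda$ be the sum of the values $\hat\ell_\varnothing$ over these rounds.*

*(i) The expected total loss of the returned states is at most $\Lambda$.*

*(ii) For any states $u_j$, with $b_j=\varphi_{d^j}(u_j)$ and $b_0=b_{N+1}=\varnothing$,*
$$\Lambda\le\sum_{j=1}^N\ell^j(u_j)+2\sum_{j=1}^{N+1}\hat d(b_{j-1},b_j).$$

*(iii) The current node travels expected tree distance $O(\log n)\,\Lambda$.*

Lemmas 3.8 and 3.9(iii) each contribute one logarithm. One difficulty remains: the player's old label may understate its distances in the new metric. The drift round handles this by routing the move through a state $v_t$ whose drift has been counted as a loss.

For Theorem 3.5, part (a) is the static lower bound of [9]. Part (b) expands a collapsed metric and then forbids its states in random order. Part (c) simulates small-set chasing by teleporting unused states.

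## 4 Application to Deadline Constraints

### 4.1 SOAD-T with a drift budget

We consider SOAD-T [16] with equal throughputs $c$, no cost for pausing or resuming, and a splittable allocation. At step $t$ the player sees $d_t$ and prices $p_t(u)\in[L,U]$ per unit of work, where $L>0$. It chooses a distribution $P_t$ on $X$, with $P_0$ concentrated at $s$, and pays the transport cost from $P_{t-1}$ under $d_t$. It may then do up to $cP_t(u)$ work at each $u$.

One unit of work must be finished by the known deadline $T$. In this section, $\mathrm{OPT}$ is the cost of the best offline schedule of this kind. If $P_t$ is read as the law of a single random location, the deadline holds in expectation.

We assume a known budget $Q\ge\sum_t\max_u\delta_t(u)$. Write $\theta=U/L$, and let $\kappa=cT\ge1$ be the ratio of the deadline to the job length.

The algorithm fixes a price threshold $\lambda$ and runs SLED with $f_t(u)=c\min\{p_t(u),\lambda\}$. It takes $P_t$ to be the law of $x_t$. It uses all capacity priced at most $\lambda$ until the job is done. It adds more expensive work only as needed to keep the remaining work at most $c(T-t)$.

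### 4.2 Main results

**Theorem 4.1.** *In the setting of Section 4.1, there is an online algorithm whose ratio against $\mathrm{OPT}$ is*
$$O\Big(\min\Big\{\theta,\ \log n\cdot\sqrt{\kappa\,\theta\,(1+Q/L)}\Big\}\Big).$$
*For $n=\kappa=2$ and any $L,U,Q$, there is a throughput $c$ for which every randomized algorithm has ratio $\Omega\big(\min\{\theta,\sqrt{\theta(1+Q/L)}\}\big)$.*

The bound stated in [16] is $O(\log n)\,\eta_{\mathrm{PCM}}$. With free pausing, their defining equation gives $\eta_{\mathrm{PCM}}\ge1+D/L$, where $D$ is the diameter divided by $c$. Their bound needs no drift budget and does not depend on $\kappa$. Ours is smaller when migration is expensive but fairly stable. For example, if $D=\Theta(U)$, $Q=O(L)$, and $\kappa=O(1)$, the dependence on $\theta$ falls from linear to $\sqrt\theta$. The proof is in Appendix B.

## 5 Conclusion

Once the offline path pays for increases of the distances from its own position, MTS on changing metrics has the same $\Theta(\log^2 n)$ ratio as static MTS. Several questions remain. The best coefficient of the drift term alone lies between $\Omega(\log n)$ and $O(\log^2 n)$. We do not know whether the factor $\sqrt\kappa$ in Theorem 4.1 is needed. We have also not treated unequal throughputs, pausing costs, or unsplittable jobs that must meet the deadline with probability one.

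## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.7

Let $a$ have center $z$ and capacity $m$. Consider a child with last triple $(\rho',z',m')$ that is a prefix of $\varphi_d(u)$.

The centers $z'$ of all such children have total weight at most $m$. At the root this holds because $m=\nu(X)$. Otherwise let $\rho$ be the last radius of $a$, and fix one state $u_0$ whose label extends $a$. By (1),
$$d(u_0,z')\le d(u_0,z)+d(z,u)+d(u,z')\le3\rho,$$
and $\nu(B(u_0,3\rho))\le m$ by the definition of the label of $u_0$.

Next, (1) gives $\rho'<d(z,z')\le17\rho'$. So each $z'$ occurs with at most two radii. Finally, $\mathcal M$ is geometric with ratio $e$, so $\sum_{m'\ge\nu(z')}\nu(z')/m'\le2$. The total prior is therefore at most $\sum_{z'}2\cdot2\cdot\nu(z')/(4m)\le1$. ∎

### A.2 Labels have short codes

Call the heights *bad for $(d,u)$* if $\varphi_d(u)$ has code length above $100\ln n$ for some choice of offsets.

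**Lemma A.1.** *For fixed $d$ and $u$, the heights are bad with probability at most $4/n^2$.*

*Proof.* It suffices to prove the bound $2/n^2$ without the conditioning on the heights. List the states by distance from $u$, breaking ties in a fixed way. Every ball around $u$ is a prefix of this list. Extend the list of heights to an infinite i.i.d. sequence.

A *record* is an entry higher than all earlier entries. Let $g_j$ be the height of the $j$th record, with $g_0=0$. *Block $j$* consists of that record and the entries after it, up to but excluding the next record. Let $W_j\ge1$ be the weight of block $j$ divided by $e^{2g_j}$. Let $Y_j\ge1$ be the total weight of blocks $1,\dots,j$ divided by $e^{2g_j}$. With $Y_0=0$,
$$Y_j=W_j+\gamma_jY_{j-1},\qquad \gamma_j=e^{-2(g_j-g_{j-1})}.$$

**A moment bound.** Condition on the earlier blocks and on $g_j=g$. Each further entry of height $h<g$ adds $\zeta=e^{2(h-g)}\le1$ to $W_j$, and $\mathbb E[\zeta;\,h<g]\le e^{-g}$. Since $(3/2)^\zeta\le1+\zeta/2$, we have $\mathbb E[(3/2)^\zeta;\,h<g]\le1-e^{-g}/2$. Summing over the length of the block,
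$$\mathbb E\,(3/2)^{W_j-1}\le e^{-g}\sum_{k\ge0}(1-e^{-g}/2)^k=2 .$$
As $We^{W/5}\le2(3/2)^W$ for $W\ge0$, it follows that $\mathbb E[W_je^{W_j/5}]\le6$.

Now condition only on the earlier blocks, and write $y=Y_{j-1}$. By memorylessness, $\gamma_j$ is the square of a uniform variable on $[0,1]$. Using $Y_j\le W_j(1+y)$,
$$\mathbb E\big[Y_je^{Y_j/5}\big]\le6(1+y)\int_0^1e^{ry/5}\,dr\le6(1+y)\min\{1,5/y\}\,e^{y/5}\le36\,e^{y/5}.$$
By induction, $\mathbb E[Y_1\cdots Y_J\,e^{Y_J/5}]\le36^J$ for every $J$.

Take $J=\lceil3\log_2n\rceil\le4\log_2n$. Entry $i$ is a record with probability $1/i$, independently of the other entries being records. So the number $N$ of records among the first $n$ entries has $\mathbb E\,2^N=n+1$. By Markov's inequality, except with probability $2/n^2$,
$$N\le J\qquad\text{and}\qquad Y_1\cdots Y_J\le n^2\,36^J. \tag{3}$$

**The code length.** Assume (3) and $\nu(X)\le4n^3$. Take any offsets, and let the label have $k$ triples. Put $n_i=\nu(B(u,\rho_i))$ for $i\ge1$, and $n_0=n_{-1}=\nu(X)$. Successive radii fall by a factor of at least 8, so $m_i\le e\,n_{i-1}$ for all $i\ge0$.

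The centers $z_1,\dots,z_k$ are distinct records, so $k\le J$. If $z_i$ is record number $j(i)$, then $n_i\le Y_{j(i)}\,\nu(z_i)$. Hence the product of the inverse priors along the label is at most
$$\prod_{i=1}^k4e^2\,Y_{j(i)}^2\,\frac{n_{i-2}\,n_{i-1}}{n_i^2}\ \le\ (4e^2)^J\,(n^2\,36^J)^2\,(4n^3)^3\ \le\ n^{100}.$$
Here the ratios telescope to at most $\nu(X)^3$ because every $n_i\ge1$. ∎

### A.3 Proof of Lemma 3.8

Let $\lambda_t=d_t(o_{t-1},o_t)+\delta_t(o_{t-1})$ and $R=\sum_t\lambda_t=M(o)+V(o)$. For every state $z$, the triangle inequality gives
$$d_t(o_t,z)\le d_{t-1}(o_{t-1},z)+\lambda_t. \tag{4}$$
In particular $d_t(o_t,s)\le R$, so every radius in every $b_t$ is below $R/2$. The last term of $Z(o)$ therefore has expectation $O(R)$: the tree distance is at most $10R$, and $\mathbb E[1/\sigma_{b_T}]\le1+4/n$ by Lemma A.1.

Let $B_t(r)$ be the $d_t$-ball of radius $r$ around $o_t$. The *signature* of a set $A$ is $(\mathrm{top}(A),\mathrm{cap}(A),\mathbf 1[s\in A])$. Let $I_t(r)$ indicate that $B_{t-1}(r)$ and $B_t(r)$ have different signatures.

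**Step 1: a label change is witnessed by a signature.** Suppose $b_{t-1}$ and $b_t$ first differ at index $i$. Let $\rho$ be the larger of their $i$th radii, counting a missing radius as zero. Then $d_{\mathcal T}(b_{t-1},b_t)\le2\cdot16\rho\cdot\frac87\le37\rho$.

If the two radii are equal, then the centers or the capacities differ, so $I_t(\rho)=1$ or $I_t(3\rho)=1$.

If the radii differ, the common center $z_{i-1}$ lies in exactly one of the two balls of radius $2\rho$. For $i=1$ this center is $s$, so $I_t(2\rho)=1$. For $i>1$ it is the top of both balls of radius $\rho_{i-1}\ge8\rho$. It is then the top of exactly one of the smaller balls, and again $I_t(2\rho)=1$. In all cases,
$$d_{\mathcal T}(b_{t-1},b_t)\le37\sum_{\rho\in\mathcal R,\ \rho<R/2}\rho\,\big(I_t(\rho)+I_t(2\rho)+I_t(3\rho)\big).$$

Let $\chi_t$ indicate that the heights are bad for $(d_{t-1},o_{t-1})$ or for $(d_t,o_t)$. Then $\mathbb E\chi_t\le8/n^2$, and both inverse speeds are at most $1+n\chi_t$. Neither $\chi_t$ nor the function $I_t$ depends on $\xi$. Also, for any function $F\ge0$,
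$$\mathbb E_\xi\sum_{\rho\in\mathcal R}\rho F(\rho)=\frac1{\ln8}\int_0^\infty F(r)\,dr .$$
Therefore
$$\mathbb E\,\hat d(b_{t-1},b_t)\le O(1)\int_0^{2R}\mathbb E\big[(1+n\chi_t)I_t(r)\big]\,dr. \tag{5}$$

**Step 2: the probability of a signature change.** The integrand in (5) is at most 5. So the ranges $r<\lambda_t$ contribute $O(R)$ over all $t$.

For $r\ge\lambda_t$, put $A=B_{t-1}(r)$ and $A'=B_t(r)$. By (4), both contain the nonempty set $B_{t-1}(r-\lambda_t)$. Let $\psi$ be either the counting measure $\#$ or $\nu$, and define
$$D_\psi=\ln\psi(A)+\ln\psi(A')-2\ln\psi(A\cap A').$$
We use three estimates.

- The heights are exchangeable, so the tops differ with probability $|A\triangle A'|/|A\cup A'|$. This is at most $|A\setminus A'|/|A|+|A'\setminus A|/|A'|$, and hence at most $D_\#$.
- Given the heights, the capacities differ with probability at most $|\ln\nu(A)-\ln\nu(A')|\le D_\nu$, over the choice of $\omega$.
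- If $A\ne A'$ then $D_\#\ge1/n$. Hence $\mathbb E[n\chi_tI_t(r)]\le(8/n)\,\mathbf 1[A\ne A']\le8D_\#$.

So the integrand is at most $9D_\#+\mathbb E D_\nu+\mathbf 1[s\in A\triangle A']$.

**Step 3: telescoping.** The indicator integrates to at most $|d_t(o_t,s)-d_{t-1}(o_{t-1},s)|$. These terms sum to at most $2R$, since $d_t(o_t,s)$ starts at zero, stays nonnegative, and rises by at most $\lambda_t$ per step.

For the other terms, let $H=\ln(4n^3)$ and $F_t=\int_0^{2R}\ln\psi(B_t(r))\,dr$. The integrand of $F_t$ lies in $[0,H]$. Since $A\cap A'\supseteq B_{t-1}(r-\lambda_t)$,
$$\int_{\lambda_t}^{2R}D_\psi\,dr\le F_{t-1}+F_t-2(F_{t-1}-\lambda_tH)=F_t-F_{t-1}+2\lambda_tH .$$
The sum over $t$ is at most $4RH$. Substituting into (5) gives $\mathbb E Z(o)=O(R\log n)$. ∎

### A.4 Proof of Lemma 3.9

Let $c$ be a child of $a$. Integrating $w_cq_c'(y)=\sigma_a(\eta_cq_c(y)+\pi_c)$ gives
$$w_cq_c=\sigma_a(\eta_cG_c+\pi_cy_c). \tag{6}$$
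If $q_c\le1$, then $e^{\sigma_a\eta_cy_c/w_c}\le1+\eta_c/\pi_c\le\pi_c^{-2}$. Together with (6) and $\eta_c\ge1$, this gives
$$y_c\le\frac{2w_c}{\sigma_a},\qquad\text{and}\qquad \sigma_a\Gamma_a\le\sum_cw_cq_c\le\frac{w_a}8\quad\text{for }a\ne\varnothing. \tag{7}$$
Below, a superscript $+$ marks values after the round. Sums over $c$ range over all children of $a$, and have finitely many nonzero terms.

**Well-definedness and (i).** We show from the bottom up that $\hat\ell_a$ is finite and at least the expected loss of the new walk started at $a$. In particular, it is nonnegative.

Suppose this holds for the awake children of an awake node $a$. Then $\mu=0$ is feasible. If $\ell_a^\circ=\infty$, then $a$ has an awake child, so large $\mu$ is infeasible. Thus $\mu_a$ exists. By continuity, $\sum_cq_c^+<1$ implies $\mu_a=\ell_a^\circ$. So the walk stops only at labels of states with finite loss.

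Define $\beta_c=q_c^+\mu_a-\Delta G_c$. Then
$$\hat\ell_a=\Big(1-\sum_cq_c^+\Big)\mu_a+\sum_c\beta_c,\qquad \beta_c\ge\max\{0,\,-\Delta G_c,\ q_c^+\hat\ell_c\}, \tag{8}$$
where $q_c^+\hat\ell_c$ means zero if $q_c^+=0$. To verify the inequality, note first that $\beta_c\ge-\Delta G_c$ because $\mu_a\ge0$. If $q_c^+=0$, then $\beta_c$ is the old value $G_c\ge0$. If $q_c^+>0$, then $\Delta y_c=\mu_a-\hat\ell_c$, and convexity gives $\Delta G_c\le q_c^+\Delta y_c$, so $\beta_c\ge q_c^+\hat\ell_c$.

The induction step follows from (8). At the root it gives (i).

**Proof of (ii).** We may assume every $\ell^j(u_j)$ is finite. Writing $\preceq$ for the prefix order, define
$$\Phi(b)=\sum_{a\preceq b}\Gamma_a-\sum_{\varnothing\ne c\preceq b}y_c .$$
In round $j$, every prefix of $b_j$ is awake. For consecutive prefixes $a,c$, the update gives
$$\hat\ell_a+\Delta\Gamma_a=\mu_a\le\hat\ell_c+\Delta y_c.$$
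At $b_j$ itself, $\hat\ell_{b_j}+\Delta\Gamma_{b_j}=\mu_{b_j}\le\ell^j(u_j)$. Adding these inequalities,
$$\hat\ell_\varnothing+\Delta\Phi(b_j)\le\ell^j(u_j).$$

Between rounds, replace $b$ by $b'$ with the levels fixed. This raises $\Phi$ by at most the sum of $\Gamma_c$ over prefixes of $b'$ only, plus the sum of $y_c$ over prefixes of $b$ only. Speeds never increase down the tree, so by (7) the rise is at most $2\hat d(b,b')$.

The potential starts at $0$ and ends at $\Phi(\varnothing)=\Gamma_\varnothing\ge0$. Summing proves (ii).

**Proof of (iii).** Let $p_a$ be the probability that the walk visits $a$. The transport cost of a round is $W=\sum_{a\ne\varnothing}w_a|\Delta p_a|$. We have $\Delta p_c=p_a^+\Delta q_c+q_c\,\Delta p_a$, where $q_c$ is the old value, and $\Delta p_\varnothing=0$. By (7),
$$\tfrac78W\le\sum_ap_a^+\sum_cw_c|\Delta q_c|. \tag{9}$$
Only awake nodes have $p_a^+>0$. Fix such a node $a$.

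By (8), $|\Delta G_c|\le2\beta_c+\Delta G_c$. Also $|\Delta y_c|=2(\Delta y_c)_+-\Delta y_c$. The term $(\Delta y_c)_+$ is at most $\mu_a$ for awake children and is zero for the others. Lemma 3.7 therefore gives
$$\sum_c\pi_c(\Delta y_c)_+\le\mu_a=\hat\ell_a+\Delta\Gamma_a.$$
Substituting these bounds into (6),
$$\sum_cw_c|\Delta q_c|\le2\sigma_a\Big(\hat\ell_a+\sum_c\eta_c\beta_c\Big)+\Delta\Psi_a, \tag{10}$$
where
$$\Psi_a=\sigma_a\sum_c\big((\eta_c+2)G_c-\pi_cy_c\big).$$
By (6) and (7), $|\Psi_a|\le3\sum_cw_cq_c\le\frac38w_a$ for $a\ne\varnothing$.

*The first term of (10).* For awake $a$, define recursively
$$A_a=\sigma_a\Big(\hat\ell_a+\sum_c\eta_c\beta_c\Big)+\sum_{c\text{ awake}}q_c^+A_c .$$
Let $K_a$ be one plus the supremum of $\sum_{i<k}\sigma_{a_i}(1+\eta_{a_{i+1}})$ over descending paths $a=a_0,\dots,a_k$ with $k\ge0$. By induction and (8),
$$A_a\le\sigma_a\Big(1-\sum_cq_c^+\Big)\mu_a+\sum_c\big(\sigma_a(1+\eta_c)+K_c\big)\beta_c\le K_a\hat\ell_a .$$
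On a path from the root, the edges leaving nodes of speed 1 have total learning rate at most $100\ln n+\bar\eta$. There are fewer than $n$ other edges, and each is weighted by $1/n$. Hence
$$K_\varnothing\le1+2(100\ln n+2\bar\eta)=O(\log n).$$
The first terms of (10) contribute $2A_\varnothing\le2K_\varnothing\hat\ell_\varnothing$ to (9).

*The second term of (10).* Let $\Psi=\sum_ap_a\Psi_a$. With $\Psi_a$ denoting old values,
$$\sum_ap_a^+\Delta\Psi_a=\Delta\Psi-\sum_a\Psi_a\,\Delta p_a\le\Delta\Psi+\tfrac38W .$$
So each round satisfies $\frac12W\le2K_\varnothing\hat\ell_\varnothing+\Delta\Psi$.

*Summing over rounds.* Let $\bar W$ be the total transport cost. Initially $\Psi=0$ and all mass is at the root. At the end,
$$\Psi\le(\bar\eta+2)\Gamma_\varnothing+\tfrac38\sum_{a\ne\varnothing}w_ap_a\le(\bar\eta+2)\Gamma_\varnothing+\tfrac38\bar W .$$
It remains to bound $\Gamma_\varnothing$. The values $\mu_\varnothing$ sum over all rounds to $\Lambda+\Gamma_\varnothing$, and this sum bounds the level of every child of the root. Each $q_c(\cdot)$ is convex with $q_c(0)=0$, so $G_c\le q_cy_c/2$. Thus $\Gamma_\varnothing\le(\Lambda+\Gamma_\varnothing)/2$, that is, $\Gamma_\varnothing\le\Lambda$. We conclude that
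$$\bar W\le8(2K_\varnothing+\bar\eta+2)\,\Lambda=O(\log n)\,\Lambda.\qquad∎$$

### A.5 Proof of Theorem 3.4

Apply Lemma 3.9(ii) with the state $o_{t-1}$ in the drift round of step $t$, and $o_t$ in the service round. The comparison label in a drift round equals the one in the preceding service round, or the root when $t=1$. So
$$\Lambda\le\alpha S(o)+V(o)+2Z(o).$$
By Lemma 3.8, there is an absolute constant $C$ with
$$\mathbb E\Lambda\le\alpha S(o)+C\ln n\,\big(M(o)+V(o)\big). \tag{11}$$
Lemma 3.9(i) gives
$$\alpha\,\mathbb E S(x)+\mathbb E\sum_t\delta_t(v_t)\le\mathbb E\Lambda .$$
With $\alpha=C\ln n/\varepsilon$, this proves the service bound.

For movement, let $a=\varphi_{d_{t-1}}(x_{t-1})$, $a'=\varphi_{d_{t-1}}(v_t)$, and $a''=\varphi_{d_t}(x_t)$ be the successive current nodes. Let $z$ be the center of the longest common prefix of $a'$ and $a''$. Then
$$\begin{aligned}
d_t(x_{t-1},x_t)&\le d_t(x_{t-1},v_t)+d_t(v_t,z)+d_t(z,x_t)\\
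&\le d_{t-1}(x_{t-1},v_t)+d_{t-1}(v_t,z)+d_t(z,x_t)+2\delta_t(v_t)\\
&\le d_{\mathcal T}(a,a')+d_{\mathcal T}(a',a'')+2\delta_t(v_t).
\end{aligned}$$
The last line applies (2) at the longest common prefix of $a,a'$ and at that of $a',a''$.

Summing over $t$ and using Lemma 3.9(i) and (iii) gives $\mathbb E M(x)\le O(\log n)\,\mathbb E\Lambda$. The movement bound now follows from (11). ∎

### A.6 Proof of Theorem 3.5

We use two theorems of [9]. First, there are $n$-point metrics on which every randomized MTS algorithm has ratio $\Omega(\log^2 n)$. This proves (a), since a static metric has no drift.

The second concerns *small-set chasing*, where a player must move into each requested set of at most $k$ points of a metric space. Every randomized algorithm for it has ratio $\Omega(k^2)$ on some metric space.

(b) Let $d_0=d_1=0$ and $f_1=0$. For $t\ge2$, let all distances between distinct states be 1. At each step $t=2,\dots,n$, permanently give infinite service cost to a uniformly random remaining state. The path that moves to the last survivor at step 1 has $S=M=0$ and $V=1$. When $k$ states remain, the player must move with probability $1/k$. Averaging over the inputs proves the claim.

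(c) Let $k=\lfloor n/2\rfloor$. Treat the states as tokens in the chasing space, all initially at its start point. Form two groups of $k$ tokens, with $s$ in group 0. A leftover token never moves.

At step $t$, place group $t\bmod2$ on the requested set so as to cover it. Let $f_t$ be zero on that group and infinite elsewhere. Let $d_t$ be the distance between token positions, and let $\delta'_t(u)$ be twice the displacement of token $u$. These tolls satisfy the required inequality.

On any path of finite cost, the token $o_{t-1}$ does not move at step $t$. The path therefore pays no toll, and its movement equals that of the corresponding chasing path. Both the online cost and the benchmark agree with those of small-set chasing, so the ratio is $\Omega(k^2)$. ∎

### A.7 Proof of Corollary 3.6

(a) Let $\tilde d_t$ be the largest metric lying below all of $d_0,\dots,d_t$. It is the shortest-path closure of their minimum, and it is non-increasing in $t$. The metric $d_t/K$ lies below all of $d_0,\dots,d_t$, so $d_t/K\le\tilde d_t\le d_t$. Run SLED on $\tilde d_t$, which has no drift.

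(b) When distances never increase, drift rounds may be omitted: the proof in A.5 holds with $v_t=x_{t-1}$.

Suppose first that a bound $N\ge n$ is known, and use $N$ states. Give each unrevealed state infinite service cost. Place it at a distance $\Delta_0$ from all other states, where $\Delta_0$ exceeds twice the diameter of all states ever revealed. Distances then never increase. Labels of unrevealed states are never needed, and these states lie in none of the balls that define other labels. So SLED can be run without knowing $\Delta_0$, and it is $O(\log^2N)$-competitive.

For unknown $n$, use the guesses $N_j=2^{2^j}$, $j\ge0$. When the current guess is exceeded, simulate the first sufficient guess from time zero and follow that run. Run $j$ has expected cost $O(4^j)\,\mathrm{OPT}$ on the prefix for which it is valid. By the triangle inequality through $s$, changing runs costs at most the total movement of the two runs. The last guess is at most $n^2$, so the geometric sum is $O(\log^2n)\,\mathrm{OPT}$. ∎

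## Appendix B: Proof of Theorem 4.1

**Upper bound.** Let $g=1+Q/L$. Since $\mathrm{OPT}\ge L$, staying at $s$ is $\theta$-competitive. This proves the claim if $g\ln^2n\ge\theta$. Otherwise use the algorithm of Section 4.1 with
$$\varepsilon=\frac1g,\qquad\lambda=\frac{L}{\ln n}\sqrt{\frac{\theta}{\kappa g}} .$$

Chaining the transport plans of an optimal schedule gives a random path $o$ with
$$\mathbb E[M(o)+V(o)]\le\mathrm{OPT}+Q\le g\,\mathrm{OPT}.$$
Every path satisfies $\kappa\lambda-S(o)=\sum_tc\,(\lambda-p_t(o_t))_+\ge0$. The optimal schedule does one unit of work at service cost at most $\mathrm{OPT}$, so $\mathbb E[\kappa\lambda-S(o)]\ge\lambda-\mathrm{OPT}$. Averaging Theorem 3.4 over $o$ gives
$$\mathbb E\sum_tc\,(\lambda-p_t(x_t))_+\ge\lambda-2\,\mathrm{OPT},\qquad \mathbb E M(x)\le O(g\log^2n)\,(\kappa\lambda+\mathrm{OPT}).$$
The player's total capacity priced at most $\lambda$ is therefore some $z\ge1-2\,\mathrm{OPT}/\lambda$.

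The rule for adding expensive work meets the deadline. If that rule is ever used, every later step runs at full capacity. In that case all cheap capacity is used, and the expensive work equals $1-z$. So the service cost is at most $\lambda+U(1-z)_+\le\lambda+2U\,\mathrm{OPT}/\lambda$.

The transport cost is at most $\mathbb E M(x)$. Hence the ratio is at most
$$\frac\lambda L+\frac{2U}\lambda+O(g\log^2n)\Big(\frac{\kappa\lambda}L+1\Big)=O\big(\log n\,\sqrt{\kappa\theta g}\big),$$
using $g\ln^2n\le\ln n\,\sqrt{\theta g}$. Choose in advance whichever of the two algorithms has the better bound.

**Lower bound.** We may assume $\theta\ge2$.

If $Q\le L$, use the standard search instance (see [18]) with $c=1$, $T=2$, and a static metric. Both locations have price $\sqrt{UL}$ at step 1. At step 2, both have price $L$ or both have price $U$. If the player does expected work $z$ at step 1, the two inputs give ratios at least $z\sqrt\theta$ and $(1-z)\sqrt\theta$. One of these is at least $\sqrt\theta/2$.

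If $Q>L$, let $J=\lceil(U-L)/Q\rceil$, $c=1/J$, and $T=2J$. The two locations are at distance zero through step 1, and at distance $(U-L)/J\le Q$ afterwards. From step 2 on, a fair coin picks one location at each step to have price $L$. This continues until some location has been picked $J$ times, which takes $N\le2J-1$ tosses. All other prices are $U$. The optimum moves to the eventual winner at step 1 and pays $L$.

The winner's final lead is $2J-N$. Continue tossing up to $2J-1$ tosses in total. This changes neither which location has the majority nor its expected lead. So $\mathbb E[2J-N]$ is the mean absolute value of a simple random walk of length $2J-1$, which is $\Omega(\sqrt J)$.

Let $m$ be the expected total mass the player moves after step 1. At each toss, the mass already at the picked location is $1/2$ in expectation. So the expected work done at price $L$ is at most $(\mathbb E N/2+m)/J$. The player's expected cost is therefore at least
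$$L+(U-L)\Big(1-\frac{\mathbb E N}{2J}-\frac mJ\Big)+\frac{U-L}J\,m\ =\ L+\Omega\Big(\frac{U-L}{\sqrt J}\Big).$$
Since $J\le\max\{1,\,2(U-L)/Q\}$, the ratio is $\Omega\big(\min\{\theta,\sqrt{\theta Q/L}\}\big)$. ∎
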